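\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline{\lambda}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Necessary and sufficient conditions on the errors of the generalized
Krasnoselskii-Mann-type iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We determine which errors can replace the absolutely summable ones in the generalized
Krasnoselskii-Mann-type iteration in a Hilbert space. For sequences of nonexpansive mappings, and for a single
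quasi-nonexpansive mapping, they are exactly the sums of a summable sequence and of the increments of a (weighted)
square summable null sequence. For a single nonexpansive mapping and orthogonal errors $r_n$ whose norms decrease to
$0$, weak convergence is guaranteed if and only if $\sum\|r_n\|^{4/3}<\infty$. We also compute optimal rates of
$T$-asymptotic regularity.
\end{abstract}

\section{Introduction}

Let $X$ be a real normed space and $(T_n)$ a sequence of self-mappings of $X$. We consider the
\emph{generalized Krasnoselskii-Mann-type iteration}
\begin{equation}\label{def-it}
x_0\in X, \quad x_{n+1}=\alpha_nx_n+\beta_nT_nx_n+r_n,
\end{equation}
with coefficients $\alpha_n,\beta_n>0$, $\alpha_n+\beta_n\le1$, and errors $r_n\in X$. When we speak of a single
mapping $T$, we mean that $T_n=T$ for all $n$. The sequence $(x_n)$ is then called $T$-asymptotically regular if
$\|x_n-Tx_n\|\to0$, and asymptotically regular if $\|x_{n+1}-x_n\|\to0$.

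For a nonexpansive $T$ with fixed points, weak convergence of $(x_n)$ was proved by Kanzow and Shehu \cite{KanShe17}
in Hilbert spaces and extended by Zhang, Guo and Wang \cite{ZhaGuoWan21} to certain uniformly convex spaces. Firmino
and Leu\c{s}tean \cite{FirLeu25} computed rates of ($T$-)asymptotic regularity in all uniformly convex spaces,
assuming that
\[
\sum_{n=0}^\infty(1-\alpha_n-\beta_n)<\infty,\qquad
\sum_{n=0}^\infty\frac{\alpha_n\beta_n}{\alpha_n+\beta_n}=\infty,\qquad \sum_{n=0}^\infty\|r_n\|<\infty .
\]
The last hypothesis has been the standard one for inexact iterations since the work of Rockafellar \cite{Roc76} and of
Br\'ezis and Lions \cite{BreLio78} on the proximal point algorithm; see, for instance, Combettes \cite{Com04}, who
treats sequences $(T_n)$, and Kim and Xu \cite{KimXu07}. The identity mapping shows that no weaker condition on the
numbers $\|r_n\|$ ensures convergence. The errors are vectors, however, and may cancel. This leads to the question of
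which sequences $(r_n)$ the iteration actually tolerates.

The convergence results for nonsummable errors that we know rely on additional structure, such as contractivity
\cite{CorPey24}, Tikhonov regularization \cite{LeMorThe26} or a martingale property \cite{BraCom24}. In stochastic
approximation, Wang, Chong and Kulkarni \cite{WanChoKul96} give necessary and sufficient conditions on the noise, for
vanishing steps and a unique attracting solution. As for rates, Bravo, Cominetti and Pavez-Sign\'e
\cite{BraComPav19}, improving on Liang, Fadili and Peyr\'e \cite{LiaFadPey16}, bound $\|x_n-Tx_n\|$ in any normed space
in terms of the norms of the errors.

In this paper we show that, in Hilbert spaces, the question is answered by the condition
\begin{equation}\tag{E}\label{E}
r_n=e_n+s_{n+1}-s_n,\quad\text{where}\quad \sum_{n=0}^\infty\|e_n\|<\infty,\quad
\sum_{n=0}^\infty\frac{\beta_n}{\alpha_n}\|s_n\|^2<\infty,\quad \lim_{n\to\infty}s_n=0 .
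\end{equation}
\begin{enumerate}
\item Condition \eqref{E} is necessary and sufficient, both for sequences of nonexpansive mappings and for a single
quasi-nonexpansive mapping (Theorem~\ref{thm-char}). Necessity holds for each individual error sequence.
\item For a single nonexpansive mapping and orthogonal errors with norms decreasing to $0$, the exact condition for weak
convergence is $\sum\|r_n\|^{4/3}<\infty$ (Theorem~\ref{thm-43}). In particular, the proximal point algorithm can
diverge although $\sum r_n$ converges unconditionally.
\item We bound $\|x_n-Tx_n\|$ in a way that takes cancellation into account. If only the norms of the errors are
prescribed, the bound is optimal up to an absolute constant and characterizes $T$-asymptotic regularity
(Theorem~\ref{thm-res} and Corollary~\ref{cor-ar}).
\end{enumerate}
Beyond Hilbert spaces, the gain comes from smoothness of the norm: in the class of all uniformly convex spaces,
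absolute summability is necessary even for boundedness (Proposition~\ref{prop-banach}). For a single
\emph{nonexpansive} mapping in a Hilbert space, we prove the necessity of \eqref{E} only for the orthogonal errors
above and for alternating errors. We do not claim it in general.

Some ingredients have earlier sources. Comparing an inexact orbit with restarted exact ones goes back to
\cite{BreLio78}. Subtracting accumulated noise from the iterate is a classical device of stochastic approximation
\cite{KusCla78}, used for the Krasnoselskii-Mann iteration in \cite{BraCom24}. The counterexample in
Theorem~\ref{thm-43} drifts slowly along a curve on the unit sphere, as do the examples of Genel and Lindenstrauss
\cite{GenLin75} and Hundal \cite{Hun04} on the failure of strong convergence.

\mbox{}

Notations: $\N=\{0,1,\ldots\}$ and $\N^*=\N\setminus\{0\}$. For indices, $[m,n]$ is an interval of integers. Empty sums
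are $0$ and empty products are $1$.

\section{The iteration and its errors}

We write $Fix(T)$ for the fixed point set of $T$. The mapping $T$ is quasi-nonexpansive if $Fix(T)\ne\emptyset$ and
$\|Tx-z\|\le\|x-z\|$ for all $x\in X$ and $z\in Fix(T)$. We say that $I-T$ is demiclosed if $y_n\rightharpoonup y$ and
$y_n-Ty_n\to0$ imply $Ty=y$. In a Hilbert space this holds for every nonexpansive $T$. We also use Opial's lemma: if $F$
is a nonempty subset of a Hilbert space, $(\|x_n-z\|)$ converges for each $z\in F$, and all weak sequential cluster
points of $(x_n)$ lie in $F$, then $(x_n)$ converges weakly to a point of $F$. Both facts can be found in
\cite{BauCom17}.

Let us put
\[
\delta_n=1-\alpha_n-\beta_n,\quad \lambda_n=\frac{\beta_n}{\alpha_n+\beta_n},\quad \mu_n=\lambda_n(1-\lambda_n),\quad
w_n=\frac{\beta_n}{\alpha_n}=\frac{\lambda_n}{1-\lambda_n},\quad \tau_{m,n}=\sum_{k=m}^{n-1}\mu_k
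\]
and $S_n=(1-\lambda_n)I+\lambda_nT_n$. Then \eqref{def-it} becomes
\begin{equation}\label{it-S}
x_{n+1}=S_nx_n+r_n-\delta_nS_nx_n .
\end{equation}
An \emph{exact orbit} is a sequence $(y_k)_{k\ge m}$ with $y_{k+1}=S_ky_k$.

A \emph{decomposition} on $[m,n]$ consists of vectors $e_k,s_k$ such that $r_k=e_k+s_{k+1}-s_k$ for $m\le k<n$. Its
\emph{cost} is
\[
\sum_{k=m}^{n-1}\|e_k\|+\Big(\sum_{k=m}^{n-1}w_k\|s_k\|^2\Big)^{1/2}.
\]
Let $K_{m,n}$ be the infimum of the costs of the decompositions with $s_m=s_n=0$. Clearly, for $l\le m\le n$,
\begin{equation}\label{K-prop}
\Big\|\sum_{k=m}^{n-1}r_k\Big\|\le K_{m,n}\le\sum_{k=m}^{n-1}\|r_k\|,\qquad K_{l,n}\le K_{l,m}+K_{m,n}.
\end{equation}
In an arbitrary decomposition one can move $s_m$ and $s_n$ into $e_m$ and $e_{n-1}$. Hence
\begin{equation}\label{K-ends}
K_{m,n}\le\|s_m\|+\|s_n\|+\sum_{k=m}^{n-1}\|e_k\|+\Big(\sum_{k=m}^{n-1}w_k\|s_k\|^2\Big)^{1/2}.
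\end{equation}

From now on, except in Proposition~\ref{prop-banach} and its proof, $X$ is a Hilbert space of dimension at least $2$.

\begin{lemma}\label{lem-dev}
\begin{enumerate}
\item Assume that $\|T_kx-T_ky\|\le\|x-y\|$ and let $d=(x-T_kx)-(y-T_ky)$. Then for all $s\in X$,
\begin{equation}\label{one-step}
\|S_kx-S_ky-s\|^2\le\|x-y-s\|^2+w_k\|s\|^2-\mu_k\Big\|d-\frac{s}{1-\lambda_k}\Big\|^2 .
\end{equation}
\item Let $(y_k)_{k\ge m}$ be an exact orbit with $\|T_kx_k-T_ky_k\|\le\|x_k-y_k\|$ for all $k\ge m$. Then for all
$n\ge m$,
\begin{equation}\label{dev}
\|x_n-y_n\|\le\|x_m-y_m\|+K_{m,n}+\sum_{k=m}^{n-1}\delta_k\|S_kx_k\|.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The identity
\begin{equation}\label{conv-id}
\|(1-\lambda)u+\lambda v\|^2=(1-\lambda)\|u\|^2+\lambda\|v\|^2-\lambda(1-\lambda)\|u-v\|^2
\end{equation}
gives $\|S_kx-S_ky\|^2\le\|x-y\|^2-\mu_k\|d\|^2$. As $S_kx-S_ky=x-y-\lambda_kd$, it follows that
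\[
\|S_kx-S_ky-s\|^2\le\|x-y-s\|^2-\mu_k\|d\|^2+2\lambda_k\ip{d}{s}.
\]
Completing the square yields \eqref{one-step}.

(ii) Take a decomposition with $s_m=s_n=0$ and put $a_k=\|x_k-y_k-s_k\|$. By \eqref{it-S},
\begin{equation}\label{shifted}
x_{k+1}-y_{k+1}-s_{k+1}=(S_kx_k-S_ky_k-s_k)+e_k-\delta_kS_kx_k .
\end{equation}
So $a_{k+1}\le(a_k^2+w_k\|s_k\|^2)^{1/2}+\|e_k\|+\delta_k\|S_kx_k\|$. Since
$((A+B)^2+c^2)^{1/2}\le A+(B^2+c^2)^{1/2}$ for $A,B\ge0$, induction gives
\[
a_n\le a_m+\sum_{k=m}^{n-1}\big(\|e_k\|+\delta_k\|S_kx_k\|\big)+\Big(\sum_{k=m}^{n-1}w_k\|s_k\|^2\Big)^{1/2}.
\]
It remains to take the infimum.
\end{proof}

\subsection{A useful lemma on exact orbits}

The first part of the next lemma is well known. The second part replaces the fixed point by an arbitrary point $p$.
What matters there is that the leading term $\|p-Tp\|^2$ has coefficient $1$.

\begin{lemma}\label{lem-exact}
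Let $T$ be nonexpansive, $(y_k)_{k\ge m}$ an exact orbit and $n>m$.
\begin{enumerate}
\item $(\|y_k-Ty_k\|)$ is nonincreasing, and $\|y_n-Ty_n\|\le\|y_m-z\|/\sqrt{\tau_{m,n}}$ for all $z\in Fix(T)$.
\item For all $p\in X$,
\[
\|y_n-Ty_n\|^2\le\|p-Tp\|^2+\frac{6\,(\|y_m-p\|+\|p-Tp\|)^2}{\tau_{m,n}} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $v_k=y_k-Ty_k$, so that $y_{k+1}-y_k=-\lambda_kv_k$. Squaring $\|Ty_{k+1}-Ty_k\|\le\|y_{k+1}-y_k\|$ gives
$\|v_{k+1}-v_k\|^2\le-2\lambda_k\ip{v_{k+1}-v_k}{v_k}$, that is,
\begin{equation}\label{res-mon}
\|v_{k+1}-v_k\|^2\le w_k\big(\|v_k\|^2-\|v_{k+1}\|^2\big).
\end{equation}
Thus $(\|v_k\|)$ is nonincreasing. By \eqref{one-step} with $s=0$, we also have
$\sum_{k\ge m}\mu_k\|v_k\|^2\le\|y_m-z\|^2$.

(ii) Let $(p_k)_{k\ge m}$ be the exact orbit with $p_m=p$. Put $Q=\|y_m-p\|+\|p-Tp\|$ and
\begin{align*}
u_k&=p_k-Tp_k, & q_k&=y_k-Tp_k=y_k-p_k+u_k,\\
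D_k&=\|u_k\|^2-\|u_{k+1}\|^2\ge0, & \tilde q_k&=y_k-p_k+\lambda_ku_k+(1-\lambda_k)u_{k+1}.
\end{align*}
Then $\|q_k\|,\|\tilde q_k\|\le Q$. By \eqref{res-mon} for $(p_k)$, we have
$\|\tilde q_k-q_k\|=(1-\lambda_k)\|u_{k+1}-u_k\|\le\sqrt{\mu_kD_k}$. Moreover,
\begin{align*}
q_{k+1}&=(1-\lambda_k)(y_k-Tp_{k+1})+\lambda_k(Ty_k-Tp_{k+1}),\\
\tilde q_k&=(1-\lambda_k)(y_k-Tp_{k+1})+\lambda_k(y_k-p_{k+1}).
\end{align*}
Apply \eqref{conv-id} to both lines and use the nonexpansiveness of $T$ to obtain
\[
\mu_k\big(\|v_k\|^2-\|u_{k+1}\|^2\big)\le\|\tilde q_k\|^2-\|q_{k+1}\|^2
\le\|q_k\|^2-\|q_{k+1}\|^2+2Q\sqrt{\mu_kD_k}.
\]
We multiply by $h_k=\tau_{k,n}$ and sum over $k\in[m,n-1]$. Since $(h_k)$ is decreasing and
$2Qh_k\sqrt{\mu_kD_k}\le\frac12h_k^2D_k+2Q^2\mu_k$, the sum on the right is at most
$3Q^2h_m+\frac12\sum_kh_k^2D_k$.

Let $G_j=\sum_{k=j}^{n-1}h_k\mu_k$. As $h_k^2-h_{k+1}^2\le2h_k\mu_k$, we have $G_j\ge\frac12h_j^2$. Since
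$\|v_k\|\ge\|v_n\|$ and $\|u_{k+1}\|^2=\|u_m\|^2-\sum_{j=m}^kD_j$, the sum on the left is at least
$G_m(\|v_n\|^2-\|u_m\|^2)+\sum_jG_jD_j$. Therefore $\|v_n\|^2-\|u_m\|^2\le3Q^2h_m/G_m\le6Q^2/h_m$.
\end{proof}

\section{Hypotheses, quantitative notions and lemmas}

A rate of $T$-asymptotic regularity is a function $\Phi:\N\to\N$ such that $\|x_n-Tx_n\|\le\frac1{k+1}$ whenever
$n\ge\Phi(k)$. Rates of asymptotic regularity are defined in the same way from $\|x_{n+1}-x_n\|$. In order to attach a
modulus to \eqref{E}, we rewrite it as a Cauchy condition.

\begin{lemma}\label{lem-cauchy}
\eqref{E} holds if and only if $\lim\limits_{m\to\infty}\sup\limits_{n\ge m}K_{m,n}=0$.
\end{lemma}
\begin{proof}
One implication follows from \eqref{K-ends}. For the other, choose $m_0<m_1<\ldots$ such that $K_{m_j,n}<2^{-j}$ for
all $n\ge m_j$. Concatenate decompositions on $[m_j,m_{j+1}]$ of cost less than $2^{-j}$ with
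$s_{m_j}=s_{m_{j+1}}=0$, and put $s_k=0$ for $k<m_0$. Both series in \eqref{E} converge. For $k\in[m_j,m_{j+1}]$ we have
$s_k=\sum_{i=m_j}^{k-1}(r_i-e_i)$, so $\|s_k\|\le2^{1-j}$ by \eqref{K-prop}.
\end{proof}

\subsection{Hypotheses on the parameter sequences}

We shall use the following hypotheses:
\begin{align*}
(C1)&\quad \sum_{n=0}^\infty\delta_n<\infty,\text{ with }\sum_{n\ge\sigma_1(k)}\delta_n\le\frac1{k+1}
\text{ for all }k\in\N,\\
(C2)&\quad \sum_{n=0}^\infty\mu_n=\infty,\text{ with }\tau_{0,\sigma_2(k)}\ge k\text{ for all }k\in\N,\\
(C2^+)&\quad \inf_{n\in\N}\alpha_n\beta_n>0 .
\end{align*}
Under (C1), the series in (C2) diverges exactly when $\sum\frac{\alpha_n\beta_n}{\alpha_n+\beta_n}$ does. Hypothesis
$(C2^+)$ implies (C2) and keeps $\lambda_n$, $\mu_n$, $w_n$ between two positive constants. We say that \eqref{E} holds
\emph{with modulus} $\sigma_3$ if $K_{m,n}\le\frac1{k+1}$ whenever $n\ge m\ge\sigma_3(k)$. In that case
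$\sup_nK_{0,n}\le1+\sum_{k<\sigma_3(0)}\|r_k\|$, by \eqref{K-prop}.

\begin{lemma}\label{lem-bound}
Assume that (C1) and \eqref{E} hold, that the $T_n$ are quasi-nonexpansive with a common fixed point $z$, and that
$M\in\N^*$ satisfies
\begin{equation}\label{def-M}
M\ge\Big(\|x_0-z\|+\|z\|+\sup_nK_{0,n}\Big)\exp\Big(\sum_{n=0}^\infty\delta_n\Big).
\end{equation}
Then $\|x_n-z\|\le M$ and $\|S_nx_n\|\le M$ for all $n\in\N$.
\end{lemma}
\begin{proof}
Both norms are at most $b_n=\|x_n-z\|+\|z\|$. By \eqref{dev} with $y_k=z$, we have
$b_n\le b_0+K_{0,n}+\sum_{k<n}\delta_kb_k$. Apply the discrete Gronwall inequality.
\end{proof}

To state our bound on $\|x_n-Tx_n\|$, we group the errors according to their age. Fix $n\in\N^*$, let $J\in\N$ satisfy
$2^J\le1+\tau_{0,n}<2^{J+1}$ and put
\[
I_j=\{k\in[0,n-1]\mid 2^j\le1+\tau_{k,n}<2^{j+1}\}\quad\text{for }j\in[0,J].
\]
As $\mu_k\le\frac14$, there are indices $0=m_{J+1}<m_J<\ldots<m_0=n$ with $I_j=[m_{j+1},m_j-1]$. For $j<J$ we have
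$1+\tau_{m_j,n}\le2^j$ and $1+\tau_{m_{j+1},n}\ge2^{j+1}-\frac14$, hence
\begin{equation}\label{block-length}
\tau_{m_{j+1},m_j}\ge\tfrac34\,2^j .
\end{equation}
For a sequence $\eps=(\eps_k)$ of nonnegative reals, we set
\[
\Gamma_n(\eps)=\Big(\sum_{j=0}^J2^{-j}\Big(\sum_{k\in I_j}\eps_k\Big)^2\Big)^{1/2}.
\]

\subsection{Two lemmas on sequences of unit vectors}

The necessity of \eqref{E} rests on the next two lemmas. We call a sequence $(u_k)_{k\in\N}$ of unit vectors
\emph{admissible} if, with $u_{-1}=u_0$,
\[
\|u_k-u_{k-1}\|^2\le\lambda_kw_k\ \text{ for all }k\in\N\qquad\text{and}\qquad
\sum_{k=0}^\infty\frac{\|u_k-u_{k-1}\|^2}{w_k}<\infty .
\]
The first lemma says that the iteration can be made to accumulate the errors along any admissible sequence.

\begin{lemma}\label{lem-steer}
Assume (C1) and let $(u_k)$ be admissible. There exist linear isometries $U_k$ of $X$ and numbers $c_k\in(0,1]$ with
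$\sum(1-c_k)<\infty$ such that, for $T_k=U_k$ and any $x_0$,
\begin{equation}\label{steer}
\ip{x_{k+1}}{u_k}=c_k\ip{x_k}{u_{k-1}}+\ip{r_k}{u_k}\quad\text{for all }k\in\N .
\end{equation}
\end{lemma}
\begin{proof}
Fix $k$ and let $t^*=\|u_k-u_{k-1}\|^2/w_k\le\lambda_k$. The function
\[
f(t)=\|(1-t)u_{k-1}-(1-\lambda_k)u_k\|^2=(\lambda_k-t)^2+(1-t)\lambda_kt^*
\]
satisfies $f(0)\ge\lambda_k^2$ and $f(t^*)\le\lambda_k^2-t^*(\lambda_k-t^*)\le\lambda_k^2$. So there are
$t_k\in[0,t^*]$ and a unit vector $v_k$ with $(1-\lambda_k)u_k+\lambda_kv_k=(1-t_k)u_{k-1}$. Let $U_k$ be a linear
isometry (the identity or a reflection) with $U_kv_k=u_k$. Then $\ip{S_kx}{u_k}=(1-t_k)\ip{x}{u_{k-1}}$ for all $x$, and
we can take $c_k=(1-\delta_k)(1-t_k)$.
\end{proof}

\begin{lemma}\label{lem-dual}
Assume that $\sum\ip{r_k}{u_k}$ has bounded partial sums for each admissible $(u_k)$. Then one can write
$r_k=e_k+s_{k+1}-s_k$ for all $k\in\N$, with $\sum\|e_k\|<\infty$ and $\sum w_k\|s_k\|^2<\infty$.
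\end{lemma}
\begin{proof}
Let $\mathcal G$ be the Banach space of the sequences $g=(g_k)\subseteq X$ for which
\[
\|g\|_{\mathcal G}=\sup_{k\ge0}\|g_k\|+\Big(\sum_{k\ge1}\frac{\|g_k-g_{k-1}\|^2}{w_k}\Big)^{1/2}
+\sup_{k\ge1}\frac{\|g_k-g_{k-1}\|}{w_k}<\infty .
\]
We claim that every $g$ with $\|g\|_{\mathcal G}\le1$ is a sum of four admissible sequences. Project the $g_k$ onto a
fixed line and onto its orthogonal complement. As $\dim X\ge2$, this splits $g$ into two sequences $h$, each of which has
$\|h\|_{\mathcal G}\le1$ and is orthogonal to a fixed unit vector $v$. Such an $h$ is the sum of the two sequences of
unit vectors
\[
u_k^\pm=\tfrac12h_k\pm\big(1-\tfrac14\|h_k\|^2\big)^{1/2}v .
\]
Since $t\mapsto(1-t^2/4)^{1/2}$ is $\frac12$-Lipschitz for $0\le t\le1$,
\[
\|u_k^\pm-u_{k-1}^\pm\|^2\le\tfrac12\|h_k-h_{k-1}\|^2\le\tfrac12\min\{w_k,w_k^2\}\le\frac{w_k^2}{1+w_k}=\lambda_kw_k .
\]
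Hence $(u_k^\pm)$ are admissible, and the claim follows. The uniform boundedness principle now gives $C>0$ such that
\begin{equation}\label{ubp}
\Big|\sum_{k<n}\ip{r_k}{g_k}\Big|\le C\|g\|_{\mathcal G}\quad\text{for all }n\in\N,\ g\in\mathcal G .
\end{equation}

Fix $n\ge1$. Let $\mathcal C\subseteq X^n$ consist of all $(e_k+s_{k+1}-s_k)_{k<n}$ such that $s_k=s'_k+s''_k$, the
vectors $s'_k,s''_k$ vanish for $k\in\{0,n\}$, and
\begin{equation}\label{three}
\sum_k\|e_k\|\le C,\qquad\sum_kw_k\|s'_k\|^2\le C^2,\qquad\sum_kw_k\|s''_k\|\le C .
\end{equation}
This set is convex and weakly compact. We have
$\sum_{k<n}\ip{s_{k+1}-s_k}{g_k}=-\sum_{k=1}^{n-1}\ip{s_k}{g_k-g_{k-1}}$. So the support function of $\mathcal C$ at
$(g_k)_{k<n}$ equals $C\|g\|_{\mathcal G}$, where we put $g_k=g_{n-1}$ for $k\ge n$. By \eqref{ubp} and the separation
theorem, $(r_k)_{k<n}\in\mathcal C$.

For fixed $k$, the vectors $e_k,s'_k,s''_k$ obtained in this way are bounded as $n\to\infty$. Taking weak limits along a
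diagonal subsequence, we get infinite sequences that satisfy \eqref{three}, $s_0=0$ and $r_k=e_k+s_{k+1}-s_k$ for all
$k$. Constant sequences $g$ in \eqref{ubp} give $\|\sum_{k<n}r_k\|\le C$, hence $\|s_n\|\le2C$. Finally,
$\|s_k\|^2\le\|s'_k\|^2+2\|s_k\|\|s''_k\|$, so $\sum w_k\|s_k\|^2\le5C^2$.
\end{proof}

\section{Main results}

Our first theorem characterizes the errors that the iteration tolerates.

\begin{theorem}\label{thm-char}
Let $X$ be a Hilbert space with $\dim X\ge2$, let $(r_n)\subseteq X$ and suppose that (C1) and (C2) hold. The following
are equivalent:
\begin{enumerate}
\item $(r_n)$ satisfies \eqref{E}.
\item For every sequence $(T_n)$ of quasi-nonexpansive mappings, every common fixed point $z$ and every $x_0$, the
sequence $(\|x_n-z\|)$ converges and $\sum\mu_n\|x_n-T_nx_n\|^2<\infty$.
\item For every sequence $(T_n)$ of linear isometries, every common fixed point $z$ and every $x_0$, the sequence
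$(\|x_n-z\|)$ converges.
\end{enumerate}
If $(C2^+)$ holds, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{3}
\item For every continuous quasi-nonexpansive $T:X\to X$ with $I-T$ demiclosed and every $x_0$, the sequence $(x_n)$
converges weakly to a fixed point of $T$.
\end{enumerate}
\end{theorem}

For a single nonexpansive mapping, the convergence theorem of \cite{KanShe17} and the quadratic Hilbert space rates of
\cite{FirLeu25} extend to all errors satisfying \eqref{E}.

\begin{proposition}\label{prop-rate}
Let $T:X\to X$ be nonexpansive and $z\in Fix(T)$. Suppose that (C1) and (C2) hold, that \eqref{E} holds with modulus
$\sigma_3$ and that $M\in\N^*$ satisfies \eqref{def-M}. Then $(x_n)$ converges weakly to a fixed point of $T$. It is
$T$-asymptotically regular with rate
\[
\Phi(k)=\sigma_2\big(4M^2(k+1)^2+\max\{\sigma_1(8M(k+1)-1),\sigma_3(8k+7)\}\big)
\]
and asymptotically regular with rate $\Psi(k)=\Phi(2k+1)$.
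\end{proposition}

Our second theorem is a converse for orthogonal errors.

\begin{theorem}\label{thm-43}
Suppose that (C1) and $(C2^+)$ hold. Let $(r_n)$ be pairwise orthogonal vectors of a Hilbert space $X$ such that
$(\|r_n\|)$ is nonincreasing and tends to $0$. The following are equivalent:
\begin{enumerate}
\item $\sum\limits_{n=0}^\infty\|r_n\|^{4/3}<\infty$.
\item $(r_n)$ satisfies \eqref{E}.
\item $(x_n)$ converges weakly for every nonexpansive $T:X\to X$ with $Fix(T)\ne\emptyset$ and every $x_0$.
\end{enumerate}
If (i) fails, there exist $x_0$ and a nonexpansive $T:X\to X$ with $T0=0$ such that $\|x_n\|\to\infty$.
\end{theorem}

The third theorem requires no summability hypothesis.

\begin{theorem}\label{thm-res}
Let $n\in\N^*$.
\begin{enumerate}
\item Let $T$ be a nonexpansive self-mapping of a Hilbert space and $z\in Fix(T)$. Suppose that $b\ge\|x_0-z\|$ and that
$M\ge\|S_kx_k\|$ for all $k<n$. Then
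\[
\|x_n-Tx_n\|\le900\bigg(\frac{b}{\sqrt{1+\tau_{0,n}}}+\Big(\sum_{j=0}^J2^{-j}E_j^2\Big)^{1/2}\bigg),
\quad\text{where } E_j=K_{m_{j+1},m_j}+M\sum_{k\in I_j}\delta_k .
\]
\item Assume that $\alpha_k+\beta_k=1$ for all $k$, and let $b\ge0$ and $\eps_k\ge0$ be given. There exist a linear
isometry $T$ of a Euclidean space, a point $x_0$ with $\|x_0\|=b$ and errors with $\|r_k\|=\eps_k$ such that
\[
\|x_n-Tx_n\|\ge\frac14\bigg(\frac{b}{\sqrt{1+\tau_{0,n}}}+\Gamma_n(\eps)\bigg).
\]
\end{enumerate}
\end{theorem}

In our notation, the main error term in \cite[Theorem 1.1]{BraComPav19}, which is valid in all normed spaces, is
comparable to $\sum_j2^{-j/2}\sum_{k\in I_j}\|r_k\|$. In Hilbert spaces, (i) replaces the inner sum by the smaller
quantity $K_{m_{j+1},m_j}$, and the outer $\ell_1$-norm by an $\ell_2$-norm.

We turn to Banach spaces. For $1<p\le2$, a space is $p$-uniformly smooth if there is $C>0$ such that
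$\frac12(\|x+y\|+\|x-y\|)\le1+C\|y\|^p$ for all $x,y$ with $\|x\|\le1$. For $1<q<\infty$, the space $L_q$ has this
property with $p=\min\{q,2\}$.

\begin{proposition}\label{prop-banach}
Suppose that (C1) and $(C2^+)$ hold.
\begin{enumerate}
\item Let $X$ be a uniformly convex and $p$-uniformly smooth Banach space, and $T:X\to X$ nonexpansive with
$Fix(T)\neq\emptyset$. If $r_n=e_n+s_{n+1}-s_n$ with $\sum(\|e_n\|+\|s_n\|^p)<\infty$, then $(x_n)$ is
$T$-asymptotically regular and converges weakly to a fixed point of $T$.
\item Let $Y$ be a uniformly convex Banach space, $1\le p\le2$, and $(r_n)\subseteq Y$ with $\sum\|r_n\|^p=\infty$.
Equip $X=Y\times\R$ with the norm
\[
\|(u,c)\|=\begin{cases}(\|u\|^p+|c|^p)^{1/p}&\text{if }p>1,\\[1mm]
\frac12(\|u\|+|c|)+\frac12(\|u\|^2+c^2)^{1/2}&\text{if }p=1.\end{cases}
\]
Then $X$ is uniformly convex and contains $Y$ isometrically. For the nonexpansive mapping $Tx=(0,\|x\|)$ and
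$x_0=0\in Fix(T)$, the sequence $(x_n)$ is unbounded.
\end{enumerate}
\end{proposition}

By the case $p=1$, every error sequence that is not absolutely summable makes the iteration unbounded in some uniformly
convex space.

All these results are proved in Section~\ref{sec-proofs}. We first derive two consequences.

\begin{corollary}\label{cor-ar}
Let $X$ be an infinite-dimensional Hilbert space, let $\eps_n\ge0$, and assume that $\alpha_n+\beta_n=1$ for all $n$ and
that (C2) holds. Then $\Gamma_n(\eps)\to0$ if and only if $(x_n)$ is $T$-asymptotically regular for every nonexpansive
$T$ with fixed points, every $x_0$ and all errors with $\|r_n\|\le\eps_n$.
\end{corollary}
\begin{proof}
If $\Gamma_n(\eps)\to0$, apply Theorem~\ref{thm-res}(i) and \eqref{K-prop}. Suppose that
$\limsup\Gamma_n(\eps)>c>0$. Replacing $\eps_0,\ldots,\eps_{m-1}$ by $0$ lowers $\Gamma_n(\eps)$ by at most
$\sqrt{2/(1+\tau_{m,n})}\sum_{k<m}\eps_k$, which tends to $0$ as $n\to\infty$. So there are $0=n_0<n_1<\ldots$ with
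$\Gamma_{n_{l+1}}(\eps^l)>c$, where $\eps^l$ agrees with $\eps$ on $[n_l,n_{l+1}-1]$ and vanishes elsewhere. Apply
Theorem~\ref{thm-res}(ii) to each $\eps^l$, with $b=0$ and $n=n_{l+1}$, and place the resulting examples in mutually
orthogonal subspaces of $X$. Let $T$ be their direct sum, extended by the identity. Then $\|r_n\|=\eps_n$ for all $n$ and
$\|x_{n_l}-Tx_{n_l}\|\ge c/4$ for all $l\ge1$.
\end{proof}

\begin{corollary}
Let $A$ be a maximal monotone operator on a Hilbert space with $A^{-1}(0)\ne\emptyset$, let $\inf\gamma_n>0$ and let
\[
x_{n+1}=(I+\gamma_nA)^{-1}x_n+r_n .
\]
If $r_n=e_n+s_{n+1}-s_n$ with $\sum(\|e_n\|+\|s_n\|^2)<\infty$, then $(x_n)$ converges weakly to a zero of $A$. For
errors as in Theorem~\ref{thm-43}, weak convergence holds for all such $A$, $(\gamma_n)$ and all $x_0$ if and only if
$\sum\|r_n\|^{4/3}<\infty$.
\end{corollary}
\begin{proof}
Take $\alpha_n=\beta_n=\frac12$ and $T_n=2(I+\gamma_nA)^{-1}-I$. By Theorem~\ref{thm-char}(ii), $x_n-S_nx_n\to0$. As
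$(x_n-S_nx_n)/\gamma_n\in A(S_nx_n)$, all weak sequential cluster points of $(x_n)$ are zeros of $A$, and Opial's lemma
applies. For the last claim, use Theorem~\ref{thm-43} and the fact that every nonexpansive $T:X\to X$ has the form
$2(I+A)^{-1}-I$ with $A$ maximal monotone \cite{BauCom17}.
\end{proof}

\section{Examples}

We begin with a decomposition of orthogonal errors, which is also needed for Theorem~\ref{thm-43}.

\begin{lemma}\label{lem-orth}
Let $r_m,\ldots,r_{m+N-1}$ be pairwise orthogonal, with norms at most $\eps$, and let $\ell\in[1,N]$. There is a
decomposition on $[m,m+N]$ with $s_m=s_{m+N}=0$ such that
\[
\sum_k\|e_k\|\le\frac{2N\eps}{\sqrt\ell}\qquad\text{and}\qquad\sum_k\|s_k\|^2\le N(\ell-1)\eps^2 .
\]
\end{lemma}
\begin{proof}
Split $[m,m+N-1]$ into $\lceil N/\ell\rceil\le2N/\ell$ intervals with at most $\ell$ elements each. If $k$ lies in the
interval that starts at $i$, put $s_k=\sum_{j=i}^{k-1}r_j$, so that $\|s_k\|^2\le(\ell-1)\eps^2$. Then $e_k$ vanishes
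except at the last index of each interval. There it is the sum of the errors in that interval, and has norm at most
$\eps\sqrt\ell$.
\end{proof}

In both examples, $\alpha_n=1-\lambda$ and $\beta_n=\lambda$ for some $\lambda\in(0,1)$, and $T$ is nonexpansive with
fixed points. We write $\mu$ and $w$ for the constant values of $\mu_n$ and $w_n$. Note that
$2^j\le1+\mu(n-k)<2^{j+1}$ for $k\in I_j$.

\subsection{Example 1}

Let $r_n=(-1)^nc_nr^*$, where $\|r^*\|=1$ and $(c_n)$ is nonincreasing with limit $0$.

\begin{proposition}
$(x_n)$ converges weakly for all $T$ and $x_0$ if and only if $\sum c_n^2<\infty$. Moreover,
\[
\|x_n-Tx_n\|^2=O\Big(\frac1n+\sum_{k<n}\frac{c_k^2}{n-k}\Big).
\]
\end{proposition}
\begin{proof}
Take $s_n=\frac12(-1)^{n+1}c_nr^*$ and $e_n=\frac12(-1)^n(c_n-c_{n+1})r^*$. If $\sum c_n^2<\infty$, then \eqref{E} holds
and Proposition~\ref{prop-rate} applies. Otherwise, use Proposition~\ref{prop-banach}(ii) with $p=2$ and a closed
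hyperplane $Y$ containing $0$ and $r^*$. By \eqref{K-ends},
$K_{m,n}\le(1+\sqrt w)(\sum_{k=m}^{n-1}c_k^2)^{1/2}$, so the estimate follows from Theorem~\ref{thm-res}(i).
\end{proof}

For $c_n=(n+1)^{-\nu}$ we get $\|x_n-Tx_n\|=O(1/\sqrt n)$, that is, a quadratic rate, as soon as $\nu>\frac12$. The
estimates of \cite{BraComPav19} reach this order for $\nu>1$.

\subsection{Example 2}

Let $(r_n)$ be pairwise orthogonal with $\|r_n\|=(n+L)^{-\nu}$, where $\nu>0$ and $L\ge1/\lambda$.

\begin{proposition}\label{prop-ex2}
If $\nu>\frac34$, then $(x_n)$ converges weakly and $\|x_n-Tx_n\|=O(n^{-1/2})$. If $\nu<\frac34$, then
$\|x_n-Tx_n\|=O(n^{1/4-\nu})$. The latter order is attained for some $T$ and $x_0$, provided that the orthogonal
complement of $\{r_n\mid n\in\N\}$ is infinite-dimensional.
\end{proposition}
\begin{proof}
Weak convergence follows from Theorem~\ref{thm-43}. Lemma~\ref{lem-orth} with $\ell=\lceil\sqrt N\rceil$ gives
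\[
K_{m,m+N}\le(2+\sqrt w)\|r_m\|N^{3/4}.
\]
We apply Theorem~\ref{thm-res}(i). If $2^j\le\mu n/4$, then $I_j$ has $O(2^j)$ elements, all of them at least $n/2$. These
$j$ contribute $O(n^{1/2-2\nu})$ to $\sum2^{-j}E_j^2$. For the remaining $j$ we have $\sum2^{-j}=O(1/n)$. Splitting $I_j$
at the powers of $2$ and using \eqref{K-prop}, we see that $E_j=O(1)$ if $\nu>\frac34$ and $E_j=O(n^{3/4-\nu})$ if
$\nu<\frac34$. This proves the upper bounds. The lower bound is obtained at the end of Subsection~\ref{sec-43}.
\end{proof}

Thus, for such errors, the threshold is $\nu=\frac14$ for $T$-asymptotic regularity and $\nu=\frac34$ for weak
convergence.

\section{Proofs of the main results}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{thm-char}}

(i)$\Rightarrow$(ii). By Lemma~\ref{lem-bound} and \eqref{dev},
\[
\|x_n-z\|\le\|x_m-z\|+K_{m,n}+M\sum_{k\ge m}\delta_k\quad\text{for all }n\ge m .
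\]
Lemma~\ref{lem-cauchy} gives $\limsup\|x_n-z\|\le\liminf\|x_m-z\|$, so the limit exists.

Let $(e_k)$, $(s_k)$ be as in \eqref{E}. Put $a_k=\|x_k-z-s_k\|$ and $\tilde a_k=\|S_kx_k-z-s_k\|$. Both sequences are
bounded and, by \eqref{shifted}, $|a_{k+1}-\tilde a_k|\le\|e_k\|+M\delta_k$. Hence
$\sum|a_{k+1}^2-\tilde a_k^2|<\infty$. By \eqref{one-step},
\[
\mu_k\Big\|x_k-T_kx_k-\frac{s_k}{1-\lambda_k}\Big\|^2\le a_k^2-\tilde a_k^2+w_k\|s_k\|^2,
\]
so the left-hand side is summable. As $\mu_k\|s_k/(1-\lambda_k)\|^2=w_k\|s_k\|^2$ is summable too, we get
$\sum\mu_k\|x_k-T_kx_k\|^2<\infty$.

\medskip
(ii)$\Rightarrow$(iii) is obvious. Under $(C2^+)$, (ii) gives $x_n-Tx_n\to0$, so (ii)$\Rightarrow$(iv) by Opial's lemma.

\medskip
(iii)$\Rightarrow$(i). Let $(u_k)$ be admissible and take $T_k=U_k$ as in Lemma~\ref{lem-steer}. By (iii) with $z=0$, the
numbers $p_k=\ip{x_k}{u_{k-1}}$ are bounded. By \eqref{steer}, so are the sums
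\[
\sum_{k<n}\ip{r_k}{u_k}=p_n-p_0+\sum_{k<n}(1-c_k)p_k .
\]
Lemma~\ref{lem-dual} provides $(e_k)$ and $(s_k)$, and it remains to show that $s_k\to0$. Since $w_k\ge\mu_k$, (C2)
implies $\liminf\|s_k\|=0$. Now take $T_k=I$. Then $(x_k)$ is bounded by (iii), and
$x_{k+1}-s_{k+1}=x_k-s_k+e_k-\delta_kx_k$. Hence $x_k-s_k$ converges to some $z\in X$. By (iii), $(\|x_k-z\|)$ converges.
Therefore $(\|s_k\|)$ converges, and its limit is $0$.

\medskip
(iv)$\Rightarrow$(i). Assume, for a contradiction, that (iv) holds and \eqref{E} fails. For $T=I$ and $x_0=0$, the
sequence $(x_n)$ is bounded and $\sum_{k<n}r_k=x_n+\sum_{k<n}\delta_kx_k$. So there is $B>0$ with
$\|\sum_{k=m}^nr_k\|\le B$ for all $m\le n$. As $\inf w_k>0$, the conclusion of Lemma~\ref{lem-dual} would imply
\eqref{E}. Hence there is an admissible $(u_k)$ for which $F_n=\sum_{k<n}\ip{r_k}{u_k}$ is unbounded. Changing its sign if
necessary, we have $\sup F_n=\infty$.

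\smallskip
\noindent\textbf{Step 1:} we may assume that $F_n\to\infty$ and that $F_n-F_k$ is bounded below for $k\le n$.

Given $m$, let $b>m$ be the least index with $F_b\ge\min_{k\in[m,b]}F_k+6B$, and let $a\in[m,b]$ attain this minimum. As
$|F_{k+1}-F_k|\le B$, we have
\[
F_b\ge F_a+6B\qquad\text{and}\qquad F_a\le F_k\le F_a+7B\ \text{ for }k\in[a,b].
\]
Choose such pairs $a_1<b_1<a_2<b_2<\ldots$. On each gap $[b_j,a_{j+1}]$, redefine $u_k$ so that it moves from $u_{b_j}$ to
$u_{a_{j+1}}$ in equal steps along a shortest great circle arc. These steps have length at most $\pi/(a_{j+1}-b_j)$. By
$(C2^+)$, the new sequence is admissible if the gaps are chosen long enough. Summation by parts shows that the sum of the
$\ip{r_k}{u_k}$ over any subinterval of a gap is at most $(1+\pi)B<5B$ in absolute value. So the new partial sums satisfy
$F_{a_{j+1}}\ge F_{a_j}+B$ and $F_{a_j}\le F_k\le F_{a_j}+12B$ for $k\in[a_j,a_{j+1}]$. This gives both properties.

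\smallskip
\noindent\textbf{Step 2:} for $T_k=U_k$ as in Lemma~\ref{lem-steer} and any $x_0$, we have $\|x_n\|\to\infty$.

The products $P_n=\prod_{k<n}c_k$ are nonincreasing and have a positive limit. With $p_n=\ip{x_n}{u_{n-1}}$,
\eqref{steer} gives
\[
\frac{p_n}{P_n}=p_0+\sum_{k<n}\frac{F_{k+1}-F_k}{P_{k+1}}
=p_0+F_n+\sum_{k<n}(F_n-F_k)\Big(\frac1{P_{k+1}}-\frac1{P_k}\Big).
\]
By Step 1 the last sum is bounded below, hence $p_n\to\infty$.

\smallskip
\noindent\textbf{Step 3:} construction of $T$.

Let $\bar x_0=x_0\ne0$ and $\bar x_{n+1}=\alpha_n\bar x_n+\beta_n\kappa_nU_n\bar x_n+r_n$. Here $\kappa_n\in(0,1)$ is chosen
so that $(1-\kappa_n)\|\bar x_n\|\le2^{-n}$ and $\bar x_{n+1}\notin\{0,\bar x_0,\ldots,\bar x_n\}$, which is possible because
$U_n\bar x_n\ne0$. Then $\|\bar x_n-x_n\|\le2$. So the points $\bar x_n$ are distinct and tend to infinity, and they are
the centres of pairwise disjoint balls of radius at most $1$. Take continuous functions $0\le\chi_n\le1$, supported in
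these balls, with $\chi_n(\bar x_n)=1$, and define
\[
Tx=\sum_{n=0}^\infty\chi_n(x)\kappa_nU_nx .
\]
A bounded set meets only finitely many of the balls, so on it $\|Tx\|\le\kappa\|x\|$ for some $\kappa<1$. It follows that
$T$ is continuous and quasi-nonexpansive, that $Fix(T)=\{0\}$ and that $I-T$ is demiclosed. The iteration for $T$ started
at $\bar x_0$ is the unbounded sequence $(\bar x_n)$, contrary to (iv). \qed

\subsection{Proof of Proposition~\ref{prop-rate}}

Let $m=\max\{\sigma_1(8M(k+1)-1),\sigma_3(8k+7)\}$ and $n\ge\Phi(k)$. As $\tau_{0,m}\le m$, we have $n>m$ and
$\tau_{m,n}\ge4M^2(k+1)^2$. Let $(y_i)_{i\ge m}$ be the exact orbit with $y_m=x_m$. By Lemmas~\ref{lem-dev}(ii),
\ref{lem-exact}(i) and \ref{lem-bound},
\[
\|x_n-Tx_n\|\le\|y_n-Ty_n\|+2\|x_n-y_n\|\le\frac{M}{\sqrt{\tau_{m,n}}}+2K_{m,n}+2M\sum_{i\ge m}\delta_i\le\frac1{k+1}.
\]
If $n\ge\Phi(2k+1)$, then, as $\|r_n\|=K_{n,n+1}$,
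\[
\|x_{n+1}-x_n\|\le\|x_n-Tx_n\|+M\delta_n+\|r_n\|\le\frac1{2(k+1)}+\frac2{16(k+1)}<\frac1{k+1}.
\]
Weak convergence follows from Theorem~\ref{thm-char}(ii), the demiclosedness of $I-T$ and Opial's lemma. \qed

\subsection{Proof of Theorem~\ref{thm-43}}\label{sec-43}

Write $\eps_n=\|r_n\|$. We may assume that all $\eps_n$ are positive, since otherwise the errors vanish eventually.

(i)$\Rightarrow$(ii). For $N=2^j$, apply Lemma~\ref{lem-orth} on $[N,2N]$ with $\eps=\eps_N$ and
$\ell=\min\{N,\lceil\eps_N^{-2/3}\rceil\}$. On this interval,
\[
\sum_k\|e_k\|\le2N\eps_N^{4/3}+2\sqrt N\eps_N,\qquad\sum_k\|s_k\|^2\le N\eps_N^{4/3}.
\]
By Cauchy's condensation test, $\sum_j2^j\eps_{2^j}^{4/3}<\infty$. In particular $\sqrt N\eps_N=O(N^{-1/4})$. So both
bounds are summable over $j$. As $(w_k)$ is bounded, concatenation gives \eqref{E}.

(ii)$\Rightarrow$(iii) is contained in Proposition~\ref{prop-rate}.

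It remains to prove the last assertion of the theorem. Assume that $\sum\eps_n^{4/3}=\infty$ and let
$\ul=\inf\lambda_n>0$.

\smallskip
\noindent\textbf{Step 1:} we may assume that $\eps_{n+1}\ge(1-\ul)\eps_n$ for all $n$, and that the closed span $X_0$ of
the errors has infinite codimension.

Since $\alpha_nI+\beta_nT$ is nonexpansive, an absolutely summable change of the errors changes $(x_n)$ by a bounded
sequence. We make two such changes.

First, let $\bar\eps_0=\eps_0$ and $\bar\eps_{n+1}=\max\{\eps_{n+1},(1-\ul)\bar\eps_n\}$. This sequence is nonincreasing
and dominates $(\eps_n)$. At the $i$-th index where $\bar\eps_n\neq\eps_n$, we have $\bar\eps_n\le(1-\ul)^i\eps_0$. So
$\sum(\bar\eps_n-\eps_n)<\infty$, and we may rescale $r_n$ to have norm $\bar\eps_n$.

Second, choose $n_0<n_1<\ldots$ with $\sum_j\|r_{n_j}\|<\infty$. Simultaneously for all $j$, give $r_{n_j}$ the direction
of $r_{n_{2j}}$, keeping its norm. The new errors are pairwise orthogonal, and they are orthogonal to all the former
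vectors $r_{n_{2j+1}}$.

\smallskip
\noindent\textbf{Step 2:} a nonexpansive mapping of $V=L_2(\R)$.

Fix an even $C^2$ function $\phi\ge0$ that is nonincreasing on the positive half-line, vanishes for $|\xi|\ge1$ and has
norm $1$ in $V$. Let $\phi_t=\phi(\cdot-t)$. Then $\ip{\phi_s}{\phi_t}$ is a nonincreasing function of $|s-t|$. Indeed,
$\phi$ is an integral of indicator functions of centred intervals, and the overlap of two such intervals does not
increase as one of them is moved away.

Put $C_0=\|\phi\|_\infty+\|\phi''\|_\infty$ and $C_1=12C_0^2/\ul$. Starting from $t_0=0$ and $R_0>0$, define
\begin{equation}\label{def-theta}
\theta_n=\Big(\frac{\eps_n^2}{C_1R_n^2}\Big)^{1/3},\qquad R_{n+1}=(1+\theta_n^2)R_n,\qquad
t_{n+1}=t_n+\lambda_n\theta_n,\qquad t'_n=t_n+\theta_n .
\end{equation}
We take $R_0$ so large that $\theta_0^2\le\ul$. If $(R_n)$ were bounded, then $\sum\theta_n^2$, and hence
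$\sum\eps_n^{4/3}$, would converge. So $R_n\to\infty$. The sequence $(\theta_n)$ is decreasing and, by Step 1,
\[
\frac{\theta_{n+1}}{\theta_n}\ge\Big(\frac{1-\ul}{1+\ul}\Big)^{2/3}\ge\frac{1-\ul}{1+\ul}\ge1-2\lambda_n .
\]
Hence $|t'_{n+1}-t'_n|=|\lambda_n\theta_n-(\theta_n-\theta_{n+1})|\le\lambda_n\theta_n=t_{n+1}-t_n$. It follows that
$|t'_n-t'_m|\le|t_n-t_m|$, and so $\ip{\phi_{t'_m}}{\phi_{t'_n}}\ge\ip{\phi_{t_m}}{\phi_{t_n}}$, for all $m,n$. Therefore
\[
T_0(R\phi_{t_n})=R\phi_{t'_n}\qquad(R\ge0,\ n\in\N)
\]
defines a nonexpansive mapping on a subset of $V$, with $T_00=0$. By the Kirszbraun-Valentine theorem \cite{Val45}, it
extends to a nonexpansive mapping $T_0:V\to V$.

\smallskip
\noindent\textbf{Step 3:} an unbounded inexact orbit of $T_0$.

Let $P_n=\prod_{k<n}(1-\delta_k)$ and $y_n=P_nR_n\phi_{t_n}$. By (C1), $\|y_n\|\to\infty$. The errors of this sequence are
\[
f_n=y_{n+1}-\alpha_ny_n-\beta_nT_0y_n
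=P_{n+1}R_n\big(\theta_n^2\phi_{t_{n+1}}+\phi_{t_{n+1}}-(1-\lambda_n)\phi_{t_n}-\lambda_n\phi_{t'_n}\big).
\]
As $t_{n+1}=(1-\lambda_n)t_n+\lambda_nt'_n$, Taylor's formula gives $|f_n|\le C_0R_n\theta_n^2$ pointwise. Moreover, $f_n$
vanishes outside $\Omega_n=\{\xi\in\R\mid t_n-1\le\xi\le t_n+2\}$. If $\xi\in\Omega_n$, then
$\xi-2\le t_n<t_{n+1}\le\xi+2$. So $\sum_{n:\,\xi\in\Omega_n}\theta_n\le4/\ul$ for every $\xi\in\R$. By the Cauchy-Schwarz
inequality, we get that for all $h\in V$,
\begin{equation}\label{bessel}
\sum_{n=0}^\infty\frac{\ip{h}{f_n}^2}{\eps_n^2}
\le\sum_{n=0}^\infty\frac{3C_0^2R_n^2\theta_n^4}{C_1R_n^2\theta_n^3}\int_{\Omega_n}h^2
=\frac{\ul}4\sum_{n=0}^\infty\theta_n\int_{\Omega_n}h^2\le\|h\|^2 .
\end{equation}

\smallskip
\noindent\textbf{Step 4:} passage to $X$.

We use the standard dilation of a Bessel sequence to an orthonormal one. By \eqref{bessel}, the formula
$Ah=\sum_n\eps_n^{-2}\ip{h}{f_n}r_n$ defines an operator $A:V\to X_0$ with $\|A\|\le1$ and $A^*r_n=f_n$. By Step 1, there
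is a linear isometry $U:V\to X_0^\perp$. Then $W=A+U(I-A^*A)^{1/2}$ is a linear isometry from $V$ into $X$, and
$W^*r_n=f_n$.

Let $T=WT_0W^*$ and $x_0=Wy_0$. The mapping $T$ is nonexpansive, $T0=0$, and
\[
W^*x_{n+1}=\alpha_nW^*x_n+\beta_nT_0W^*x_n+f_n .
\]
By induction, $W^*x_n=y_n$. Hence $\|x_n\|\ge\|y_n\|\to\infty$. \qed

\medskip
We can now finish the proof of Proposition~\ref{prop-ex2}. There, $\eps_{n+1}/\eps_n\ge1-1/L\ge1-\lambda$ and $X_0$ has
infinite codimension, so Step 1 is not needed. By \eqref{def-theta},
$R_{n+1}^{4/3}\ge R_n^{4/3}+C_1^{-2/3}\eps_n^{4/3}$. Hence $R_n\ge cn^{3/4-\nu}$ for some $c>0$. Since
$\|\phi_\theta-\phi\|/\theta\to\|\phi'\|>0$ as $\theta\downarrow0$, there are $c',c''>0$ such that, for large $n$,
\[
\|x_n-Tx_n\|\ge\|y_n-T_0y_n\|\ge c'R_n\theta_n=c'C_1^{-1/3}R_n^{1/3}\eps_n^{2/3}\ge c''n^{1/4-\nu}.
\]

\subsection{Proof of Theorem~\ref{thm-res}}

(i) Put $H_j=E_j$ for $j<J$ and $H_J=E_J+b$. Let $p_J=z$. For $j<J$, let $p_j$ be the value at time $m_j$ of the exact
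orbit that starts from $x_{m_{j+1}}$ at time $m_{j+1}$. By \eqref{dev},
\[
\|x_{m_j}-p_j\|\le H_j\quad\text{for all }j\in[0,J].
\]
Let $\rho_j=\|p_j-Tp_j\|$, so that $\rho_J=0$. For $j<J$, Lemma~\ref{lem-exact}(ii) with $p=p_{j+1}$ and
\eqref{block-length} give
\[
\rho_j^2\le\rho_{j+1}^2+8\cdot2^{-j}(H_{j+1}+\rho_{j+1})^2\le(1+2^{4-j})\rho_{j+1}^2+32\cdot2^{-j-1}H_{j+1}^2 .
\]
As $\prod_{j\ge0}(1+2^{4-j})\le17\cdot9\cdot5\cdot3\cdot2\cdot\exp(1)<12500$, we obtain
$\rho_0^2\le400000\sum_j2^{-j}H_j^2$. Since $m_0=n$,
\[
\|x_n-Tx_n\|\le\rho_0+2H_0\le635\Big(\sum_{j=0}^J2^{-j}H_j^2\Big)^{1/2}
\le635\bigg(2^{-J/2}b+\Big(\sum_{j=0}^J2^{-j}E_j^2\Big)^{1/2}\bigg).
\]
Finally, $2^{-J}<2/(1+\tau_{0,n})$ and $635\sqrt2<900$.

(ii) Regard $\mathbb C^{J+1}$ as a real Euclidean space. Let $T$ multiply the $j$-th coordinate by a number $\zeta_j$ with
$|\zeta_j|=1$ and $|1-\zeta_j|^2=2^{-j-2}$. Then $S_i$ multiplies this coordinate by a number of squared modulus
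$1-2^{-j-2}\mu_i$. For $k\in I_j$,
\[
\prod_{i=k}^{n-1}(1-2^{-j-2}\mu_i)\ge1-2^{-j-2}\tau_{k,n}\ge\frac12 .
\]
Place $r_k$ in the $j$-th coordinate for $k\in I_j$, and place $x_0$ in the $J$-th coordinate. Choose their arguments so
that all contributions to $x_n$ are nonnegative reals. The $j$-th coordinate of $x_n$ is then at least
$2^{-1/2}\sum_{k\in I_j}\eps_k$, plus $2^{-1/2}b$ if $j=J$. Therefore
\[
\|x_n-Tx_n\|^2\ge\frac18\big(\Gamma_n(\eps)^2+2^{-J}b^2\big)
\ge\frac1{16}\bigg(\Gamma_n(\eps)+\frac b{\sqrt{1+\tau_{0,n}}}\bigg)^2,
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop-banach}}

(i) Let $(y_k)_{k\ge m}$ be an exact orbit, $a_k=x_k-y_k-s_k$ and $\bar w=\max\{1,\sup w_k\}$. As $T$ is nonexpansive,
\[
\|S_kx_k-S_ky_k-s_k\|\le(1-\lambda_k)\|a_k-w_ks_k\|+\lambda_k\|a_k+s_k\|
\le\tfrac12\big(\|a_k+\bar ws_k\|+\|a_k-\bar ws_k\|\big).
\]
The second inequality holds because the convex function $t\mapsto\|a_k+ts_k\|$ lies below its chord for $|t|\le\bar w$,
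and $-(1-\lambda_k)w_k+\lambda_k=0$. Let $\eta>0$ and $R_k=\max\{\|a_k\|,\eta\}$. By smoothness and \eqref{shifted},
\[
R_{k+1}\le R_k+C\bar w^p\eta^{1-p}\|s_k\|^p+\|e_k\|+\delta_k\|S_kx_k\| .
\]
Sum over $k\in[m,n-1]$ and let $\eta$ decrease to $(\sum_{k=m}^{n-1}\|s_k\|^p)^{1/p}$. We find that \eqref{dev} holds with
$K_{m,n}$ replaced by
\[
\|s_m\|+\|s_n\|+\sum_{k=m}^{n-1}\|e_k\|+(1+C\bar w^p)\Big(\sum_{k=m}^{n-1}\|s_k\|^p\Big)^{1/p}.
\]
As in Lemma~\ref{lem-bound}, $(S_kx_k)$ is bounded. So the exact orbits $(y^m_n)_{n\ge m}$ with $y^m_m=x_m$ satisfy
\[
\omega_m:=\sup_{n\ge m}\|x_n-y_n^m\|\to0\quad\text{as }m\to\infty .
\]
In a uniformly convex Banach space, exact orbits with $\sum\mu_n=\infty$ and $Fix(T)\neq\emptyset$ are $T$-asymptotically
regular \cite{Gro72}. If the norm is Fr\'echet differentiable, as it is here, they converge weakly to fixed points
\cite[Theorem 2]{Rei79}. The first fact gives $\limsup_n\|x_n-Tx_n\|\le2\omega_m$ for all $m$. By the second,
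$y^m_n\rightharpoonup z_m\in Fix(T)$. Since $\|z_m-z_l\|\le\omega_m+\omega_l$, the points $z_m$ converge to some
$z\in Fix(T)$, and $x_n\rightharpoonup z$.

(ii) For $p>1$, the $\ell_p$-sum of two uniformly convex spaces is uniformly convex. For $p=1$, the norm is the sum of a
uniformly convex norm and an equivalent one, hence it is uniformly convex too. Write $x_n=(u_n,c_n)$. Then
$0\le c_n\le\|x_n\|$ and
\[
u_{n+1}=\alpha_nu_n+r_n,\qquad c_{n+1}=c_n-\delta_nc_n+\beta_n(\|x_n\|-c_n).
\]
Suppose that $(x_n)$ is bounded. By (C1) and $(C2^+)$, $\sum(\|x_n\|-c_n)<\infty$. If $p=1$, then
$\|u_n\|\le2(\|x_n\|-c_n)$. If $p>1$, then $\|u_n\|^p=\|x_n\|^p-c_n^p\le p\|x_n\|^{p-1}(\|x_n\|-c_n)$. In both cases
$\sum\|u_n\|^p<\infty$. As $\|r_n\|\le\|u_{n+1}\|+\|u_n\|$, this contradicts $\sum\|r_n\|^p=\infty$. \qed

\begin{thebibliography}{99}

\bibitem{BauCom17}
H.~H. Bauschke and P.~L. Combettes.
\newblock {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
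\newblock Springer, second edition, 2017.

\bibitem{BraCom24}
M.~Bravo and R.~Cominetti.
\newblock Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds.
\newblock {\em SIAM Journal on Control and Optimization}, 62:191--219, 2024.

\bibitem{BraComPav19}
M.~Bravo, R.~Cominetti, and M.~Pavez-Sign\'e.
\newblock Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces.
\newblock {\em Mathematical Programming}, 175:241--262, 2019.

\bibitem{BreLio78}
H.~Br\'ezis and P.-L. Lions.
\newblock Produits infinis de r\'esolvantes.
\newblock {\em Israel Journal of Mathematics}, 29:329--345, 1978.

\bibitem{Com04}
P.~L. Combettes.
\newblock Solving monotone inclusions via compositions of nonexpansive averaged operators.
\newblock {\em Optimization}, 53:475--504, 2004.

\bibitem{CorPey24}
D.~Cortild and J.~Peypouquet.
\newblock Krasnoselskii-Mann iterations: inertia, perturbations and approximation.
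\newblock arXiv:2401.16870, 2024.

\bibitem{FirLeu25}
P.~Firmino and L.~Leu\c{s}tean.
\newblock Rates of ($T$-)asymptotic regularity of the generalized Krasnoselskii-Mann-type iteration.
\newblock arXiv:2501.09523, 2025.

\bibitem{GenLin75}
A.~Genel and J.~Lindenstrauss.
\newblock An example concerning fixed points.
\newblock {\em Israel Journal of Mathematics}, 22:81--86, 1975.

\bibitem{Gro72}
C.~W. Groetsch.
\newblock A note on segmenting Mann iterates.
\newblock {\em Journal of Mathematical Analysis and Applications}, 40:369--372, 1972.

\bibitem{Hun04}
H.~S. Hundal.
\newblock An alternating projection that does not converge in norm.
\newblock {\em Nonlinear Analysis}, 57:35--61, 2004.

\bibitem{KanShe17}
C.~Kanzow and Y.~Shehu.
\newblock Generalized Krasnoselskii-Mann-type iterations for nonexpansive mappings in Hilbert spaces.
\newblock {\em Computational Optimization and Applications}, 67:595--620, 2017.

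\bibitem{KimXu07}
T.-H. Kim and H.-K. Xu.
\newblock Robustness of Mann's algorithm for nonexpansive mappings.
\newblock {\em Journal of Mathematical Analysis and Applications}, 327:1105--1115, 2007.

\bibitem{KusCla78}
H.~J. Kushner and D.~S. Clark.
\newblock {\em Stochastic Approximation Methods for Constrained and Unconstrained Systems}.
\newblock Springer, 1978.

\bibitem{LeMorThe26}
B.~K. Le, B.~S. Mordukhovich, and M.~A. Th\'era.
\newblock Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions.
\newblock arXiv:2606.01536, 2026.

\bibitem{LiaFadPey16}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
\newblock Convergence rates with inexact non-expansive operators.
\newblock {\em Mathematical Programming}, 159:403--434, 2016.

\bibitem{Rei79}
S.~Reich.
\newblock Weak convergence theorems for nonexpansive mappings in Banach spaces.
\newblock {\em Journal of Mathematical Analysis and Applications}, 67:274--276, 1979.

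\bibitem{Roc76}
R.~T. Rockafellar.
\newblock Monotone operators and the proximal point algorithm.
\newblock {\em SIAM Journal on Control and Optimization}, 14:877--898, 1976.

\bibitem{Val45}
F.~A. Valentine.
\newblock A Lipschitz condition preserving extension for a vector function.
\newblock {\em American Journal of Mathematics}, 67:83--93, 1945.

\bibitem{WanChoKul96}
I-J. Wang, E.~K.~P. Chong, and S.~R. Kulkarni.
\newblock Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms.
\newblock {\em Advances in Applied Probability}, 28:784--801, 1996.

\bibitem{ZhaGuoWan21}
Y.-C. Zhang, K.~Guo, and T.~Wang.
\newblock Generalized Krasnoselskii-Mann-type iteration for nonexpansive mappings in Banach spaces.
\newblock {\em Journal of the Operations Research Society of China}, 9:195--206, 2021.

\end{thebibliography}
\end{document}
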